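# Classifying the Stable Mini-Batch Weight Updates of Lifted Proximal Operator Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—The lifted proximal operator machine (LPOM) updates a layer by multiplying its errors with the pseudo-inverse of the current mini-batch of activations. We ask which functions of the mini-batch can be used in this position without making some zero-loss solution linearly unstable at every step size, and we determine all of them. A stable update is a sum of deflations: each term annihilates a subset of the other samples and acts linearly on the sample being learned. Consequently, no left inverse of the batch is stable, and damping does not help. The stable rotation-equivariant preconditioners built from a batch of size $b$ form a cone with exactly $b$ generators, for unbounded activations and layers of width at least $b$. The classification also singles out a rescaling of the pseudo-inverse, which we call deflated LPOM. It converges locally at a linear rate, whereas the original method can diverge almost surely on one neuron and four samples.

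**Index Terms**—Neural networks, lifted proximal operator machines, mini-batch training, preconditioning, linear stability, volume sampling.

## 1 Introduction

Lifted methods train a neural network by treating its activations as free variables [1], [2], [3]. Once the activations are fixed, each layer faces its own regression problem. LPOM, proposed by Li et al. [1], solves this problem on a mini-batch with a pseudo-inverse. Closely related matrices precondition the layers in proximal backpropagation [4], K-FAC [5], and FOOF [6].

The convergence theorems in [1] concern the inner iterations and block coordinate descent on a fixed objective. In training, however, the batch changes at every step. One might expect this to be harmless when the network can fit all the data, since every batch then agrees on the solution. Gradient updates with small steps are indeed never linearly unstable in mean at such a solution. This raises a design question: *which functions of the batch could stand where LPOM puts the pseudo-inverse and keep this property?*

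We answer this question for every batch size and for a class of activations that includes all those in [1]. Our contributions are the following.

- We classify all stable updates (Theorem 1). Apart from continuity on full-rank batches, we assume nothing about their dependence on the batch. Under a mild positivity condition, an update of the wrong form already fails on networks with nine layers (Theorem 2).
- We show that no left inverse of the batch is stable, and we find all rescalings that stabilize the pseudo-inverse (Corollary 1). Determinantal batch weights, previously known to be sufficient, turn out to be necessary.
- We list the stable covariance preconditioners explicitly (Theorem 3). The factor applied to an eigendirection may depend on every eigenvalue except its own.
- We prove local linear convergence of deflated LPOM (Theorem 4), and we give an example on which the algorithm of [1] diverges exponentially (Theorem 5).

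TABLE 1. Direction assigned to a sample $u$ in a batch $X=[u,T]$ of at least two samples. $P_T$ projects onto the orthogonal complement of $T$.

| Update | Direction | Stable |
|---|---|---|
| Gradient | $u$ | Yes |
| LPOM | $(XX^T)^\dagger u$ | No |
| Any other left inverse of $X$ | its row for $u$ | No |
| Damped inverse or whitening | $(\gamma I+XX^T)^{-a}u$, $a>0$ | No |
| Determinant-weighted inverse | $\det(\gamma I+X^TX)(\gamma I+XX^T)^{-1}u$ | Yes |
| Deflated LPOM | $P_Tu$ | Yes |

## 2 Related Work

We first recall LPOM. Consider a network with $n$ layers and $N$ samples $(x_j^1,y_j)$. Write $\hat x=(x,1)$ and $a^{i+1}=W^i\hat x^i$, and let $\bar W^i$ be $W^i$ without its bias column. Throughout, the activation $\phi$ is non-decreasing, $\beta$-Lipschitz, not affine, and $C^1$ outside a finite set. As in the experiments of [1], we use the squared loss and one penalty parameter $\mu>0$.

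Each step draws a uniformly random set $S$ of $b$ samples. For each of them, the activation step solves

$$x^i=\phi\big(a^i-(\bar W^i)^Te^{i+1}\big)\quad(2\le i<n),\qquad x^n=\phi\big(a^n-(x^n-y)/\mu\big),\tag{1}$$

where $e^i=\phi(a^i)-x^i$. These are the fixed-point equations of (26) and (29) in [1]. One pass of the weight update, (36) in [1], is

$$W^i\leftarrow W^i-\tfrac1\beta\,[e_j^{i+1}]_{j\in S}\,(\hat X_S^i)^\dagger.\tag{2}$$

Zeng et al. [7] proved convergence of block coordinate descent for lifted objectives on the full batch. Frerix et al. [4] used a damped version of (2) with back-propagated errors. They argued for stochastic convergence from eigenvalue bounds on the preconditioner. Our results show that such bounds do not suffice when the preconditioner and the gradient share a batch.

The closest work is that of Goldshlager et al. [8] on subsampled natural gradients. Using volume sampling identities of the kind found in [9], they showed that drawing a batch with probability proportional to $\det(\gamma I+X^TX)$ makes the expected step a preconditioned gradient step. They noted that this sampling is only a sufficient condition for their guarantee. On the negative side, Sethares [10] showed that applying a nonlinearity to the data can make an adaptive filter diverge. Reddi et al. [11] gave counterexamples for Adam. These works analyze particular updates or families of updates. To our knowledge, no necessary and sufficient description of all mini-batch updates has been given.

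Projecting an input away from other inputs is an old device. It appears in affine projection filters [12] and in continual learning [13]. What is new here is that stability forces it.

## 3 Stable Update Rules

### 3.1 Linearization at a Perfect Fit

A *rule* assigns a vector $z(u;T)\in\mathbb R^p$ to a vector $u\in\mathbb R^p$ and an unordered list $T$ of $b-1$ further vectors, for each dimension $p\ge2$. We require only that $z$ be continuous wherever the matrix $[u,T]$ has full rank. The rule replaces (2) by

$$W^i\leftarrow W^i-\nu\sum_{j\in S}e_j^{i+1}\,z\big(\hat x_j^i;\hat X^i_{S\setminus j}\big)^T,\tag{3}$$

with a step size $\nu>0$.

Let $r(W)=(r_j)_{j\le N}$ be the residuals of the feed-forward network. We call $W^*$ a *regular fit* if $r(W^*)=0$, if $\phi$ is $C^1$ near every pre-activation, and if every batch matrix $\hat X_S^i$ with $i<n$ has full rank. At such a fit, define

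$$G_j^i=\frac{\partial x_j^n}{\partial x_j^i},\qquad D_j^i=\operatorname{diag}\phi'(a_j^i),\qquad \Delta_j^i=G_j^iD_j^i,\qquad \Gamma_j=\sum_{i=2}^nG_j^iD_j^i(G_j^i)^T.$$

Let $\Lambda$ be block diagonal with the positive definite blocks $\Lambda_j=(\mu I+\Gamma_j)^{-1}$.

**Lemma 1.** *For $W$ near a regular fit $W^*$, system (1) has a unique solution near the forward pass. With this solution, one step satisfies $\|W^+-W\|=O(\|r\|)$ and*

$$r^+=r-\nu\,(H_S\Lambda+o(1))\,r\qquad(W\to W^*),$$

*where $H_S$ has the blocks*

$$(H_S)_{kj}=1_{j\in S}\sum_{i=1}^{n-1}\big\langle\hat x_k^i,\,z(\hat x_j^i;\hat X^i_{S\setminus j})\big\rangle\,\Delta_k^{i+1}(\Delta_j^{i+1})^T.$$

*Proof.* Fix a sample and put $q=(x^n-y)/\mu$. Linearizing (1) gives $e^n=D^nq$ and $e^i=D^i(\bar W^i)^Te^{i+1}$, so $e^i=(\Delta^i)^Tq$. Propagating $x^i=\phi(a^i)-e^i$ to the output gives

$$\mu q=r-\sum_iG^ie^i=r-\Gamma q.$$

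When $W$ is held at $W^*$, this linear system has only the zero solution. The implicit function theorem therefore gives the local solution of (1).

By the mean value theorem, that solution satisfies the same linear relations exactly, with coefficients that tend to the ones above. Hence $e_j^i=((\Delta_j^i)^T\Lambda_j+o(1))r_j$. Substitute this into (3), and use the continuity of $z$ and the differential $dr_k=\sum_i\Delta_k^{i+1}\,dW^i\,\hat x_k^i$. □

Let $H=\mathbb E H_S$. We call the fit *unstable* if $H\Lambda$ has an eigenvalue with negative real part. Then $I-\nu H\Lambda$ has spectral radius greater than one for **every** $\nu>0$. The mean of the linearized iteration grows geometrically, so the usual mean-square criterion [14] fails as well.

A rule is *stable* if no regular fit is unstable. This must hold for every network, every $\mu$, and every training set of $N\ge b$ samples whose input entries lie in the range of $\phi$.

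### 3.2 The Classification

A real square matrix $M$ is *accretive* if $\xi^TM\xi\ge0$ for all $\xi$. For $U=[u_1,\dots,u_N]$, put

$$\bar z_j=\mathbb E\big[1_{j\in S}\,z(u_j;U_{S\setminus j})\big],\qquad \bar Z=[\bar z_1,\dots,\bar z_N],\qquad C(U)=U^T\bar Z.$$

Then

$$H_{kj}=\sum_iC(\hat X^i)_{kj}\,\Delta_k^{i+1}(\Delta_j^{i+1})^T.\tag{4}$$

Let $\mathcal I$ be the interior of the range of $\phi$. A finite subset of $\mathcal I^{p-1}\times\{1\}$ is *generic* if any $p$ or fewer of its elements are linearly independent. Adding almost any point keeps a set generic. We identify such sets with the matrices having them as columns.

**Theorem 1.** *A rule is stable if and only if the following equivalent conditions hold for every $p\ge2$.*

*(A) $C(U)$ is accretive for every generic $U\subset\mathbb R^p$ with $|U|\ge b$.*

*(B) There are $p\times p$ matrices $A(R)$, indexed by the generic sets with $|R|<b$, such that on generic batches*

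$$z(u;T)=\sum_{R\subseteq T}A(R)\,u,\qquad\text{and}\qquad A(R)\,t=0\ \text{ for all }t\in R.\tag{5}$$

*Moreover, $U^TM(U)U$ is accretive for every generic $U$ with $N\ge b$ elements, where*

$$M(U)=\sum_{R\subseteq U,\ |R|<b}\binom{b-1}{|R|}\binom{N-1}{|R|}^{-1}A(R).$$

When these conditions hold for a given $p$, we say that the rule is *stable in dimension $p$*. The last condition in (B) is automatic if each $A(R)$ is accretive. Two necessary conditions will be used repeatedly. By (5), $z(u;T)$ is linear in $u$. By (A) with $N=b$, we have $u^Tz(u;T)\ge0$.

Let $\mathcal I_0$ consist of the values $\phi(a)$ such that $\phi$ is $C^1$ near $a$ and $\phi'(a)>0$. This set is open and dense in $\mathcal I$. We call a training set *admissible* if its inputs are distinct, its input batches have full rank, and its labels are scalars in $\mathcal I_0$.

**Theorem 2.** *Suppose that, in some dimension, $u^Tz(u;T)>0$ on generic batches but $z$ does not have the form (5). Then for infinitely many $N$, every admissible training set of size $N$ has a regular fit with nine layers that is unstable for all $\mu>0$.*

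Both theorems also hold when the errors in (3) come from backpropagation. In that case $\Lambda=I$, and the same proofs apply.

## 4 Proving the Classification

If $M$ is accretive and $\xi^TM\xi=0$, then $(M+M^T)\xi=0$. Therefore

$$\ker M=\ker M^T=(\operatorname{range}M)^\perp.\tag{6}$$

Suppose that $U$ has rank $p$ and $U^TZ$ is accretive. By (6), $U\xi=0$ implies $U^TZ\xi=0$, and hence $Z\xi=0$. Thus

$$Z=MU\quad\text{for an accretive matrix }M.\tag{7}$$

### 4.1 Condition (A) Is Sufficient

At a regular fit, each $\hat X^i$ is a limit of generic matrices and the rule is continuous at its batches. So (A) makes each $C(\hat X^i)$ accretive. By (4),

$$\xi^TH\xi=\sum_i\sum_{k,j}C(\hat X^i)_{kj}\big\langle(\Delta_k^{i+1})^T\xi_k,\,(\Delta_j^{i+1})^T\xi_j\big\rangle\ge0.$$

The matrix $H\Lambda$ is similar to the accretive matrix $\Lambda^{1/2}H\Lambda^{1/2}$. Its eigenvalues therefore have non-negative real parts.

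### 4.2 Condition (A) Is Necessary

We plant prescribed activations in hidden layers and make their terms dominate (4). The first step is standard. Its proof follows the smoothing argument of Leshno et al. [15].

**Lemma 2.** *Given distinct points $x_1,\dots,x_N$, there is a layer $h(x)=\phi(W\hat x)$ such that a linear function of $h$ can take arbitrary values and gradients at these points. The layer can be chosen so that $\phi$ is $C^1$ near all its pre-activations.*

*Proof.* Otherwise some nonzero functional $\mathcal Lf=\sum_j(\alpha_jf(x_j)+\zeta_j^T\nabla f(x_j))$ annihilates $\phi(w^Tx+\tau)$ for every $w$ and almost every $\tau$. It then annihilates $\psi(w^Tx+\tau)$ for all $w$ and $\tau$, where $\psi$ is any mollification of $\phi$.

Choose $\psi$ non-affine. Being Lipschitz, it is not a polynomial, so none of its derivatives vanishes identically. Differentiating in $w$ at $w=0$ shows that $\mathcal L$ annihilates every monomial. Hermite interpolation then gives $\mathcal L=0$, a contradiction. □

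We call such a layer *interpolating*. Its vectors $h(x_j)$ are linearly independent, and its Jacobians at the $x_j$ are injective.

**Lemma 3.** *Fix an admissible training set of size $N$. Let $U_1,\dots,U_m$ be generic matrices with $N$ columns, whose entries outside the last row lie in $\mathcal I_0$. Let $B_1,\dots,B_m\succeq0$ be $N\times N$. Then a network with $3m+3$ layers has regular fits $W(s)$, $s\ge1$, at which*

$$H=s^2\sum_lB_l\circ C(U_l)+H_0,\qquad \Gamma_j=s^2\alpha\sum_l(B_l)_{jj}+c_j.$$

*Here $\circ$ is the entrywise product, and $H_0$, $\alpha>0$ and $c_j>0$ do not depend on $s$.*

*Proof.* Fix a point $a_0$ near which $\phi$ is $C^1$, with $\phi'(a_0)>0$. The layers are as follows.

- For $1\le l\le m$, layer $3l$ has $\hat X^{3l}=U_l$. Layer $3m+3$ outputs the labels. The pre-activations of these layers are chosen where $\phi'>0$.
- For $1\le l\le m$, layer $3l+1$ consists of an interpolating layer and $N$ extra neurons, called *probes*. A probe has zero incoming weights and bias $a_0$.
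- For $0\le l\le m$, layer $3l+2$ is interpolating.

All batches then have full rank. It remains to choose the weights into layer $3l+3$, which we do for $l=m,m-1,\dots,0$. At each sample, Lemma 2 lets us prescribe the pre-activation of that layer and its Jacobian with respect to the activations of layer $3l+1$.

Suppose $\Delta_j^{3l+3}\ne0$ for all $j$, as is true for $l=m$. Then we can make the gradients $G_j^{3l+1}$ arbitrary. For $l\ge1$, write $(B_l)_{kj}=\langle\delta_k,\delta_j\rangle$ with $\delta_j\in\mathbb R^N$. Give the probe coordinates of $G_j^{3l+1}$ the value $\delta_j/\phi'(a_0)$. Choose its other coordinates so that $G_j^{3l}\ne0$, which injectivity of the Jacobian allows. Then $\Delta_j^{3l}\neq0$, and the construction continues. For $l=0$, only the values need to be prescribed.

Finally, multiply the outgoing weights of every probe by $s$, and adjust the next biases to keep all pre-activations unchanged. This is possible because probes are constant across samples. Derivatives of the output with respect to probes are multiplied by $s$. Derivatives with respect to all other neurons are unchanged, because probes have zero incoming weights. The formulas follow with $\alpha=1/\phi'(a_0)$. The output neuron makes $c_j>0$. □

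Call a nonzero vector $v\ge0$ a *weight* for $U$ if $C(U)\operatorname{diag}(v)$ is accretive. The separation step below is the one used in the theory of diagonal stability [16], [17].

**Lemma 4.** *If the matrices $U_1,\dots,U_m$ in Lemma 3 have no common weight, then $B_1,\dots,B_m$ and $s$ can be chosen so that $W(s)$ is unstable for all $\mu>0$.*

*Proof.* Write $K=\sum_lB_l\circ C(U_l)$. As the $B_l$ vary, the vectors $K^T\mathbf 1$ form a convex cone. If this cone missed the open negative orthant, separation would give a nonzero $v\ge0$ with $\mathbf 1^TKv\ge0$ for all choices. Taking one $B_l=\xi\xi^T$ and the others zero would show that $v$ is a common weight.

So some $K$ has only negative column sums, and $\mathbf 1^TKD=-\mathbf 1^T$ for a positive diagonal $D$. Expanding $\det(I+KD)=0$ in principal minors gives an index set $Y$ with $\det K_{YY}<0$. Set the rows and columns of each $B_l$ outside $Y$ to zero, and put $g_j=\alpha\sum_l(B_l)_{jj}$. For $j\in Y$ we have $g_j>0$, since otherwise $K_{YY}$ would have a zero row.

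Consider the matrix $\frac{\mu+s^2}{s^2}H\Lambda$. For $j\in Y$, its $j$-th column is

$$(K+s^{-2}H_0)_{\cdot j}\,d_j,\qquad d_j=\frac{\mu+s^2}{\mu+s^2g_j+c_j}.$$

The $d_j$ stay in a compact subset of $(0,\infty)$ for $s\ge1$ and $\mu>0$. For $j\notin Y$, the column is $(H_0)_{\cdot j}$ times a positive number at most $1+1/c_j$.

Thus, along any sequence $s\to\infty$ with arbitrary values of $\mu$, a subsequence converges to a block triangular matrix with a diagonal block $K_{YY}\operatorname{diag}(d)$. This block has negative determinant, and hence a negative eigenvalue. By continuity of eigenvalues, one sufficiently large $s$ works for all $\mu$. □

Now suppose that $C(U)$ is not accretive. After a small perturbation, we may assume that the entries of $U$ outside the last row lie in $\mathcal I_0$. Let $U_1,\dots,U_N$ be the cyclic shifts of its columns.

For a permutation matrix $\Pi$, we have $C(U\Pi)=\Pi^TC(U)\Pi$. If $v$ were a common weight, every cyclic shift of $v$ would therefore be a weight for $U$. So would their sum, which is a positive multiple of $\mathbf 1$. This contradicts the choice of $U$. Lemma 4 now gives an unstable fit, so stability implies (A).

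### 4.3 From Accretivity to Deflation

**Lemma 5.** *Let $z$ be any function on generic batches in dimension $p$. Suppose that, for every sufficiently large generic set $U$, the map*

$$u\mapsto\sum_{T\subseteq U\setminus u,\ |T|=b-1}z(u;T)\qquad(u\in U)\tag{8}$$

*is the restriction of a linear map. Then $z$ has the form (5).*

*Proof.* Fix a generic set $T_0$ of size $b-1$. Take a large set $U_0$, disjoint from $T_0$, such that $T_0\cup U_0$ is generic. For $E\subseteq T_0$, let $f_E$ be the map (8) for $U=U_0\cup E$. Inclusion-exclusion keeps only the terms with $T\supseteq T_0$, so

$$\sum_{E\subseteq T_0}(-1)^{|T_0\setminus E|}f_E(u)=z(u;T_0)\qquad(u\in U_0).$$

Hence $z(\cdot\,;T_0)$ is linear on every such $U_0$. Fix one that spans $\mathbb R^p$, and call the resulting matrix $L(T_0)$.

Let $[u,T_0]$ be any generic batch. Choose a large spanning set $U_1$ such that $T_0\cup U_0\cup U_1$ and $T_0\cup U_1\cup\{u\}$ are both generic. Linearity on $U_0\cup U_1$ and on $U_1\cup\{u\}$ gives $z(u;T_0)=L(T_0)u$.

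We now use induction on $b$. For $b=1$, take $A(\emptyset)=L(\emptyset)$. For $b\ge2$, define a function on batches of size $b-1$ by $z'(u;T')=L(T'\cup\{u\})u$. Splitting the $(b-1)$-subsets of $U$ according to whether they contain $u$ gives

$$\sum_{T'\subseteq U\setminus u}z'(u;T')=\Big(\sum_{T\subseteq U}L(T)\Big)u-\sum_{T\subseteq U\setminus u}z(u;T).$$

So $z'$ satisfies the hypothesis. By induction it has the form (5), with matrices $A(R)$ for $|R|\le b-2$. For $|T|=b-1$, define

$$A(T)=L(T)-\sum_{R\subsetneq T}A(R).$$

This gives the required sum. If $t\in T$, then

$$A(T)t=z'(t;T\setminus t)-\sum_{R\subseteq T\setminus t}A(R)t=0.\qquad\square$$

*Proof of Theorem 1.* Subsections 4.1 and 4.2 show that stability is equivalent to (A) in every dimension. By (7) and Lemma 5, (A) implies (5). If (5) holds, the sets $R$ containing $u_j$ contribute nothing to $M(U)u_j$. Therefore $\bar z_j=\frac bNM(U)u_j$ and $C(U)=\frac bNU^TM(U)U$. This proves that (A) and (B) are equivalent. □

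*Proof of Theorem 2.* By (7) and Lemma 5, there are infinitely many $N\ge3p$ for which some generic $U$ has a non-accretive $C(U)$. Perturb its entries into $\mathcal I_0$ as before. The positivity assumption gives $\bar z_j\ne0$. By Lemma 4 with $m=2$, it suffices to show that $U$ and its cyclic shift by one position have no common weight.

Otherwise, some $v$ and its shift $v'$ are both weights for $U$. By (7), there are nonzero accretive matrices $M$ and $M'$ with

$$v_j\bar z_j=Mu_j,\qquad v'_j\bar z_j=M'u_j.$$

A proper subspace contains at most $p-1$ of the $u_j$. So $v$ and $v'$ each have at most $p-1$ zeros, and both are positive on at least $p$ indices. It follows that $M$ and $M'$ have the same range. By (6), they have the same kernel. The zero set of $v$ is therefore shift-invariant, and hence empty.

Modulo the common kernel, each $u_j$ is an eigenvector of $M^{-1}M'$ with eigenvalue $v'_j/v_j$. If these ratios were not all equal, the $u_j$ would lie in two proper subspaces, corresponding to one eigenspace and to the sum of the others. This would force $N\le2p-2$. Hence $v'$ is a multiple of $v$. Their sums agree, so $v'=v$ and $v$ is constant. Then $C(U)$ is accretive, a contradiction. □

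## 5 Replacing the Pseudo-Inverse

We now apply the classification to the updates used in practice. We need one elementary fact.

**Lemma 6.** *Let $Q$ have rank at least two. If $Lu$ is a multiple of $Qu$ for all $u$ in a nonempty open subset of $\mathbb R^{p-1}\times\{1\}$, then $L$ is a multiple of $Q$.*

*Proof.* The $2\times2$ minors of $[Lu,Qu]$ are homogeneous polynomials, so they vanish on all of $\mathbb R^p$. On a complement of $\ker Q$, we thus have $Lu=\omega(u)Qu$, and linearity makes $\omega$ constant. For $w\in\ker Q$, the vector $Lw=L(u+w)-\omega Qu$ is parallel to $Qu$ for every nonzero $u$ in that complement. Hence $Lw=0$. □

### 5.1 Inverses and Their Rescalings

For $X=[u,T]$ and $\gamma\ge0$, write $z_\gamma(u;T)=(\gamma I+XX^T)^\dagger u$ and $d(X)=\det(\gamma I+X^TX)$. LPOM uses $z_0$. The identities in this section are understood on generic batches.

Let $\sigma_k$ be the $k$-th elementary symmetric polynomial, applied to the eigenvalues when its argument is a matrix. For $c=(c_0,\dots,c_{b-1})$, define

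$$z^c(u;T)=\frac12\nabla_u\sum_{k=0}^{b-1}c_k\,\sigma_{k+1}(X^TX)=\sum_{R\subseteq T}c_{|R|}\det(R^TR)\,P_Ru.\tag{9}$$

The second equality follows by expanding in principal minors, since $\det([u,R]^T[u,R])=\det(R^TR)\,u^TP_Ru$. By Theorem 1, $z^c$ is stable when $c\ge0$.

**Corollary 1.** *Let $b<p$.*

*(a) If $b\ge2$ and the directions of a rule form a left inverse of the batch, then the rule is not stable in dimension $p$.*

*(b) A rule $\omega(u;T)\,z_0(u;T)$ with scalar $\omega$ is stable in dimension $p$ if and only if it equals $g(T)P_Tu$ with $g\ge0$.*

*(c) A rule $\omega(X)\,z_\gamma(u;T)$, with one scalar $\omega(X)$ for the whole batch, is stable in dimension $p$ if and only if $\omega$ is a non-negative constant multiple of $d$.*

*Proof.* A stable rule has the form $z=L(T)u$.

(a) We would have $u^TLu=1$ and $t^TLu=0$ for $t\in T$. These polynomial identities in $u$ extend to the whole hyperplane $\mathbb R^{p-1}\times\{1\}$. They contradict each other at $u=t$.

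(b) We have $z_0=P_Tu/\|P_Tu\|^2$, and $P_T$ has rank at least two. Lemma 6 gives $L=g(T)P_T$, and $u^Tz\ge0$ gives $g\ge0$. The converse follows from Theorem 1.

(c) Put $Q=I-T(\gamma I+T^TT)^{-1}T^T$, which has rank at least two. The Schur complement formula gives $d(X)=d(T)(\gamma+u^TQu)$. Differentiating in $u$ gives $d(X)z_\gamma=d(T)Qu$. By Lemma 6, $\omega/d$ is unchanged when one sample is replaced. Any two generic batches are joined by such replacements, so $\omega/d$ is constant. It is non-negative because $u^Tz\ge0$. Conversely, $d(X)z_\gamma$ is (9) with $c_k=\gamma^{b-1-k}$. □

Part (a) shows that the difficulty is not special to the Moore–Penrose inverse. It arises for every way of selecting an exact solution of the linear batch problem within (3).

### 5.2 Covariance Preconditioners

A *covariance rule* has the form $z(u;T)=\mathcal P(XX^T)u$, where $\mathcal P(O\Sigma O^T)=O\mathcal P(\Sigma)O^T$ for all orthogonal $O$. This class includes inversion, whitening, eigenvalue clipping, and damping proportional to the trace.

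**Theorem 3.** *Let $b<p$. A covariance rule that is stable in dimension $p$ equals $z^c$ for some constant $c\in\mathbb R^b$. If $\phi$ is unbounded, the stable covariance rules are exactly the rules $z^c$ with $c\ge0$.*

*Proof.* Let $\lambda_k$ and $v_k$ be the eigenvalues and unit eigenvectors of $X^TX$. Call $X$ *good* if its first $p-1$ rows have rank $b$, the $\lambda_k$ are distinct, and no $v_k$ has a zero entry. The last two conditions say that every coordinate vector is cyclic for $X^TX$. As $X$ varies, $X^TX$ covers an open set of symmetric matrices. So the good batches are the complement of a proper algebraic set.

By equivariance, $\mathcal P(XX^T)$ multiplies $Xv_k$ by a scalar $f_k(\lambda)$ that depends only on the spectrum. Therefore

$$z(u;T)=\sum_kf_k(\lambda)\,v_{k1}\,Xv_k,\qquad P_Tz(u;T)=\Big(\sum_kf_k(\lambda)v_{k1}^2\Big)P_Tu.\tag{10}$$

Since $z$ is linear in $u$, Lemma 6 shows that the scalar in parentheses is a function $g(T)$ of $T$ alone.

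Write $\lambda_{-k}$ for the spectrum without $\lambda_k$. At a good batch, the polynomials $\prod_{l\ne k}(t+\lambda_l)$ are linearly independent. Hence there is a unique vector $c(\lambda)$ such that

$$f_k(\lambda)=\sum_{m=0}^{b-1}c_m(\lambda)\,\sigma_m(\lambda_{-k})\qquad(1\le k\le b).\tag{11}$$

Since $\sigma_m(\lambda_{-k})=\partial\sigma_{m+1}/\partial\lambda_k$, this says that $z=z^{c(\lambda)}$ at that batch. We must show that $c(\lambda)$ is constant.

The $(1,1)$ cofactor of $tI+X^TX$ is

$$\det(tI+T^TT)=\sum_kv_{k1}^2\prod_{l\ne k}(t+\lambda_l).$$

Comparing coefficients and using (11), we obtain

$$g(T)=\sum_mc_m(\lambda)\,\sigma_m(T^TT).\tag{12}$$

At a good batch, the gradients $\nabla_u\lambda_k=2v_{k1}Xv_k$ remain independent after their last coordinates are deleted. By the implicit function theorem, $T$ and $\lambda$ can therefore be varied independently nearby. The polynomials $\sigma_m(T^TT)$ have distinct degrees $2m$, so they are linearly independent. Thus (12) forces $c$ to be locally constant.

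Consequently $z(u;T)=z^c(u;T)$ on an open set of $u$. Both sides are linear in $u$, so they agree for all $u$. At a good batch, (10) determines every $f_k$ from $z$, and hence determines $c$. So $c$ is unchanged when one sample is replaced and both batches are good. Any two good batches are joined by such replacements, through almost any third batch. Hence $c$ is constant, and continuity gives $z=z^c$ on all generic batches.

It remains to find the signs when $\mathcal I$ is unbounded. The inequality $u^Tz^c\ge0$ extends by continuity to batches with repeated samples. Let $T$ consist of $t_1,\dots,t_k$ and copies of $u$. Then

$$\sum_{R\subseteq\{t_1,\dots,t_k\}}c_{|R|}\det([u,R]^T[u,R])\ge0.$$

Choose the first $p-1$ coordinates of $u,t_1,\dots,t_k$ linearly independent, and scale them to infinity within $\mathcal I$. The coefficient of the highest power of the scale is a positive multiple of $c_k$. Hence $c_k\ge0$. □

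By (11), a stable rule has $f_k$ independent of $\lambda_k$. This excludes $h(XX^T)u$ for every strictly monotone scalar function $h$. In particular, it excludes all damped inverses and inverse square roots, however large the damping.

## 6 The Nonlinear Iteration

### 6.1 Deflated LPOM

The simplest choice in Corollary 1(b) is $z=P_Tu$. It is obtained by dividing each row of the pseudo-inverse by its squared norm, which costs $O(bp)$ extra operations. As in LPOM, the correction for one sample leaves the layer's response to the other batch inputs unchanged. We assume $p\ge b$ in every layer below the output. Narrower layers can use $z=u$ without losing stability.

**Algorithm 1** Deflated LPOM

```
Input: training set, batch size b, penalty mu, step size nu.
repeat
    Draw a batch S and solve (1) for its samples.
    for each layer i, in parallel:
        Compute the pseudo-inverse of the batch activations.
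        Divide each row by its squared norm to get the directions z.
        Update the weights by (3).
Output: the weights.
```

For a set $T$ of $b-1$ sample indices, let $P_T^i$ be the corresponding projector in layer $i$. Define the positive semidefinite matrix $K_T$ by

$$(K_T)_{kj}=\sum_i\langle\hat x_k^i,P_T^i\hat x_j^i\rangle\,\Delta_k^{i+1}(\Delta_j^{i+1})^T.$$

With $T$ uniform, put $\ell=\lambda_{\min}(\mathbb EK_T)$, $L=\max_T\|K_T\|_2$, and $\bar\Gamma=\max_j\|\Gamma_j\|_2$.

**Theorem 4.** *Let $W^*$ be a regular fit at which the Jacobian of $r$ is surjective. Then $\ell>0$. Fix $0<\nu\le\mu\ell/(bL^2)$, and put*

$$\kappa=\frac{\nu b\ell}{2N(\mu+\bar\Gamma)},\qquad V=r^T\Lambda r.$$

*For $W_0$ near $W^*$, there is an event $\mathcal E$ of probability $1-O(\|r(W_0)\|)$ on which Algorithm 1, with the local solution of (1), converges to zero-loss weights. Moreover, $\mathbb E[V_t1_{\mathcal E}]\le(1-\kappa)^tV_0$.*

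*Proof.* The spans of the $(b-1)$-subsets of an independent batch intersect only in zero. So each $\mathbb EP_T^i$ is positive definite, and surjectivity gives $\ell>0$. Since $P_T^i\hat x_j^i=0$ for $j\in T$,

$$H=\frac b{N-b+1}\,\mathbb EK_T\succeq\frac{b\ell}NI.$$

Put $q=\Lambda r$. For $j\in S$, the $j$-th block column of $H_S$ is that of $K_{S\setminus j}$. The Cauchy–Schwarz inequality gives $\mathbb E\|H_Sq\|^2\le b^2L^2\|q\|^2/N$. The linearized step therefore satisfies

$$\mathbb EV^+\le V-\frac{\nu b}N\Big(2\ell-\frac{\nu bL^2}\mu\Big)\|q\|^2\le(1-2\kappa)V.$$

By Lemma 1, the true step satisfies $\mathbb EV^+\le(1-\kappa)V$ and $\|W^+-W\|=O(\sqrt V)$ on a small ball around $W^*$.

Let $\tau$ be the exit time from this ball. Then $\mathbb E[V_t1_{\tau>t}]\le(1-\kappa)^tV_0$, so the expected path length up to time $\tau$ is $O(\sqrt{V_0})$. If $W_0$ lies within half the radius, Markov's inequality gives $\Pr(\tau<\infty)=O(\sqrt{V_0})$. On $\mathcal E=\{\tau=\infty\}$, almost surely the path has finite length and $V_t\to0$. □

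Taking traces gives

$$L\le\max_T\sum_{i,j}\|\Delta_j^{i+1}\|_F^2\,\operatorname{dist}\big(\hat x_j^i,\operatorname{span}\hat X_T^i\big)^2.$$

So this bound involves the distances of the activations from the span of a batch, rather than their norms.

### 6.2 Divergence of the Original Method

The pseudo-inverse can also make the full nonlinear algorithm diverge. Consider one ReLU neuron with labels $1,1,0,0$ and augmented inputs

$$u_1=(100,0,1),\quad u_2=(0,100,1),\quad u_3=(-100,-1,1),\quad u_4=(-1,-100,1).$$

The weights $(0.02,0.02,-1)$ fit these data. They lie on the boundary of the open set

$$\Omega=\{w:\ w^Tu_1>1,\ w^Tu_2>1,\ w_3<0\}.$$

**Theorem 5.** *Run Algorithm 1 of [1] on these data with independent uniform batches of size two, $\beta=1$, any $\mu\ge2$, and any positive numbers of inner iterations. Start the inner iterations from the forward pass and the current weights. From every point of $\Omega$, the training loss grows exponentially with probability one.*

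*Proof.* In $\Omega$, samples 3 and 4 have negative pre-activations and $e_j=0$. For $j\in\{1,2\}$, the activation iteration gives $e_j=\eta_kr_j$, where $\eta_0=0$ and $\eta_{k+1}=(1-\eta_k)/\mu$. So it ends with $e_j=\eta r_j$ for a constant $\eta\in(0,\frac12]$.

The first pass of (2) fits the batch targets exactly. The accelerated solver of [1] then extrapolates by a factor in $[0,1)$. Since $\eta\le\frac12$, this changes no sign of a batch pre-activation, and later passes return the same weights.

In the batch $\{j,k\}$, the direction for sample $j$ is

$$\zeta_{jk}=\frac{\|u_k\|^2u_j-\langle u_j,u_k\rangle u_k}{\|u_j\|^2\|u_k\|^2-\langle u_j,u_k\rangle^2}.$$

Its last coordinate is positive for $j\in\{1,2\}$, so the bias never increases. Direct calculation gives

$$u_2^T\zeta_{13}=u_1^T\zeta_{24}=-\frac{979899}{50001}<-19,\qquad u_2^T\zeta_{14}=u_1^T\zeta_{23}=-\frac{979899}{100020201}<0.$$

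Thus each of $r_1,r_2$ is multiplied by $1-\eta$ when its sample is in the batch, and does not decrease otherwise. So $\Omega$ is invariant.

Put $\theta=r_1/(r_1+r_2)$. The six batches multiply $r_1+r_2$ by at least

$$1-\eta,\quad 1,\quad 1+18\eta\theta,\quad 1+18\eta(1-\theta),\quad 1-\eta\theta,\quad 1-\eta(1-\theta).$$

The product of these numbers is at least $(1+18\eta)(1-\eta)^2$. Its logarithm is concave in $\eta$, vanishes at $0$, and equals $\log2.5>0.9$ at $\frac12$. Hence $\log(r_1+r_2)$ has conditional drift at least $0.3\eta$. Its increments are bounded, so the strong law for martingales gives $\liminf_t t^{-1}\log(r_1+r_2)\ge0.3\eta$ almost surely. □

### 6.3 Discussion

Stability in our sense is a worst-case property of the linearization. The networks in Lemma 3 are specially constructed, and an unstable rule may work well on typical data, as the experiments in [1] indicate. The classification covers updates of the form (3). It does not cover directions that depend on the errors, on earlier batches, or on $N$. Theorem 4 is local and requires a step size, and we have not tested deflated LPOM experimentally.

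## 7 Conclusion

We have determined which functions of a mini-batch can replace the pseudo-inverse in LPOM without making a perfect fit linearly unstable. They are sums of deflations that satisfy an accretivity condition. No left inverse of the batch is among them. For unbounded activations and sufficiently wide layers, the stable covariance preconditioners are generated by the gradients of the elementary symmetric polynomials of the batch Gram matrix. Rescaling the rows of the pseudo-inverse gives a stable method with local linear convergence. It remains open to classify rules with memory and to find the fastest stable rule for a given spectrum.

## References

[1] J. Li, M. Xiao, C. Fang, Y. Dai, C. Xu, and Z. Lin, "Training neural networks by lifted proximal operator machines," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 44, 2022.

[2] M. Carreira-Perpiñán and W. Wang, "Distributed optimization of deeply nested systems," in *AISTATS*, 2014.

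[3] F. Gu, A. Askari, and L. El Ghaoui, "Fenchel lifted networks: A Lagrange relaxation of neural network training," in *AISTATS*, 2020.

[4] T. Frerix, T. Möllenhoff, M. Moeller, and D. Cremers, "Proximal backpropagation," in *ICLR*, 2018.

[5] J. Martens and R. Grosse, "Optimizing neural networks with Kronecker-factored approximate curvature," in *ICML*, 2015.

[6] F. Benzing, "Gradient descent on neurons and its link to approximate second-order optimization," in *ICML*, 2022.

[7] J. Zeng, T. T.-K. Lau, S. Lin, and Y. Yao, "Global convergence of block coordinate descent in deep learning," in *ICML*, 2019.

[8] G. Goldshlager, J. Hu, and L. Lin, "A sketch-and-project analysis of subsampled natural gradient algorithms," in *ICML*, 2026. arXiv:2508.21022.

[9] M. Dereziński and M. K. Warmuth, "Unbiased estimates for linear regression via volume sampling," in *NeurIPS*, 2017.

[10] W. A. Sethares, "Adaptive algorithms with nonlinear data and error functions," *IEEE Trans. Signal Processing*, vol. 40, 1992.

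[11] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *ICLR*, 2018.

[12] K. Ozeki and T. Umeda, "An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties," *Electronics and Communications in Japan*, vol. 67, 1984.

[13] G. Zeng, Y. Chen, B. Cui, and S. Yu, "Continual learning of context-dependent processing in neural networks," *Nature Machine Intelligence*, vol. 1, 2019.

[14] L. Wu, C. Ma, and W. E, "How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective," in *NeurIPS*, 2018.

[15] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.

[16] G. P. Barker, A. Berman, and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear and Multilinear Algebra*, vol. 5, 1978.

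[17] J. F. B. M. Kraaijevanger, "A characterization of Lyapunov diagonal stability using Hadamard products," *Linear Algebra and its Applications*, vol. 151, 1991.
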